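\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Primal-Dual Methods for the Cost-Constrained LQR: Plant-Independent Rates and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A primal-dual method for constrained reinforcement learning repeatedly reweights the costs and solves an unconstrained problem. We determine how many such solves the cost-constrained LQR requires. For $N$ constraints, $n$ states and $m$ inputs, let $d=\min\{N+1,n+m\}$. Up to powers of $\ln(2d/\epsilon)$, we show that $\min\{(d\ln(N+1)/\epsilon)^{1/3},(d/\epsilon)^{1/2}\}$ solves yield a stabilizing gain that meets every cost bound within a factor $1+\epsilon$. This number is independent of the entries of the system and penalty matrices. It requires no Slater condition and allows inexact policy gradient solves. We prove a matching lower bound for all deterministic methods that make up to order $d$ solves. In this range, the optimal error after $k$ solves is, up to logarithms, $d/k^3$ for polynomially many constraints and $(n+m)/k^2$ for arbitrarily many.
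\end{abstract}

\section{Introduction}
A controller obtained by reinforcement learning (RL) usually has to respect limits on several quantities at once, such as actuator energies and output variances. Constrained Markov decision processes (CMDPs) model these limits as bounds on auxiliary costs~\cite{altman}. The policy gradient (PG) primal-dual method handles them by adjusting the weights of an unconstrained problem~\cite{ding,lu}. In its double-loop form, every adjustment costs a full policy optimization, so the number of adjustments is a basic measure of efficiency.

The linear quadratic regulator (LQR) is the standard test case with continuous states and unbounded costs. PG methods solve the unconstrained LQR at a linear rate~\cite{fazel}, and a single risk constraint is treated in~\cite{zyb}. Zhao and You~\cite{zy} consider any finite number of quadratic cost constraints. They show that the dual function is smooth and bound the average dual suboptimality after $k$ iterations by $\mathcal O(1/\sqrt k)$ plus a bias. Their stepsize and constants depend on the plant and on a known set containing an optimal multiplier, and their theorem does not bound the constraint violation. Iterative weight selection also has a long history in variance- and covariance-constrained control~\cite{skelton,zrs}. These works leave open which rates hold uniformly over plants, and how fast any dual iteration can be.

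The closest uniform bounds come from optimization. For general nonnegative convex costs, price-directive methods need essentially $N$ subproblem solves at fixed accuracy~\cite{gk}. For $\ell_\infty$ regression with $N$ rows, the technique of Christiano et al.~\cite{ckmst} leads to $\tilde{\mathcal O}(N^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ weighted least-squares solves~\cite{ev}. With more general linear systems as subproblems, $\tilde{\mathcal O}(\min\{N,r\}^{1/3}\epsilon^{-2/3})$ solves suffice, where $r$ is the rank of the design matrix~\cite{jls}. The same bound holds for a maximum of $N$ least-squares losses~\cite{mp}. The rank is of no help for the LQR, which is a least-squares problem over infinite trajectories. We are not aware of matching lower bounds in these settings.

This paper determines the minimax number of weighted LQR solves. We first give a dual iteration without stepsizes whose relative error is $\tilde{\mathcal O}(d/k^2)$, where $d=\min\{N+1,n+m\}$. It applies to any number of constraints, and also to matrix inequalities on the covariance. We then obtain the error $\tilde{\mathcal O}(d\ln(N+1)/k^3)$. Finally, we prove that for $k$ up to order $d$, no deterministic method improves on
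\begin{equation}\label{eq:law}
\frac{d\,\min\{k,\ln (N+1)\}}{k^3}
\end{equation}
by more than a factor of order $\ln d$. Thus the number of constraints affects the error linearly until it reaches $n+m$, then logarithmically, and eventually not at all.

Several ingredients are borrowed. Our potential function combines the energy argument of~\cite{ckmst,ev} with a log-determinant barrier, which plays the role of the Lewis weights in~\cite{jls,mp}. The first method extrapolates in the manner of Nesterov~\cite{nesterov}. At high accuracy we use a variant of the Steiner point~\cite{bklls,sellke}, which was recently applied to level methods on the $\ell_1$ ball in~\cite{mg,mbgm,loginov}. The lower bound uses a resisting oracle~\cite{ny}. The main new tools are a descent inequality for noncommuting weight matrices that admits an arbitrary prediction (Lemma~\ref{lem:step}), and a family of plants in which each exact LQR solve exposes only one more input direction.

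Section II states the problem and the class of methods. Section III develops the basic primal-dual step, and Section IV derives the convergence rates. Section V proves their optimality, and Section VI concludes. The longer proofs are in the appendices.

\textbf{Notations.} Matrices may have infinitely many columns, provided that their entries are square summable. We write $\langle X,Y\rangle=\tr(XY^\top)$, $\langle X,Y\rangle_W=\langle WX,Y\rangle$ and $\|X\|_W^2=\langle X,X\rangle_W$ for $W\succeq0$. For vectors, $\|\cdot\|$ is the Euclidean norm, inequalities are entrywise, and $\mathbf e_i$ is the $i$-th basis vector. Constants in $\mathcal O(\cdot)$ are absolute. In our results, $\tilde{\mathcal O}(\cdot)$ hides powers of $\ln(2d/\epsilon)$ and no power of $\ln N$.

\section{Problem formulation}
Let $x_{t+1}=Ax_t+Bu_t$, where $x_t\in\R^n$, $u_t\in\R^m$ and $\mathbb E[x_0x_0^\top]=I_n$. For a stabilizing feedback $u_t=-Kx_t$, define
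\[
J_i(K)=\mathbb E\sum_{t=0}^\infty\big(x_t^\top Q_ix_t+u_t^\top R_iu_t\big),\quad i=0,\dots,N,
\]
where $N\ge1$. The cost-constrained LQR of~\cite{zy} is
\begin{equation}\label{prob}
J^*=\min_K J_0(K)\quad\text{s.t. } J_i(K)\le c_i,\ i=1,\dots,N.
\end{equation}
We treat the objective like the other costs by giving it a target $c_0$. Section IV-C removes the need to know a suitable target.

\begin{assum}\label{ass}
We have $Q_0,R_0\succ0$, $Q_i,R_i\succeq0$ and $c_i>0$ for all $i$. Some stabilizing gain satisfies $J_i(K)\le c_i$ for $i=0,\dots,N$.
\end{assum}

For $\epsilon\in(0,1]$, an \emph{$\epsilon$-solution} is a stabilizing gain with $J_i(K)\le(1+\epsilon)c_i$ for $i=0,\dots,N$.

A \emph{primal call} takes $\lambda\in\R_+^{N+1}$ with $\sum_i\lambda_iQ_i\succ0$ and $\sum_i\lambda_iR_i\succ0$. It returns a stabilizing gain $K$ such that
\begin{equation}\label{eq:call}
\sum_i\lambda_iJ_i(K)\le(1+\delta)\min_{K'}\sum_i\lambda_iJ_i(K'),
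\end{equation}
together with the closed-loop matrix $A-BK$. The answer therefore determines all closed-loop trajectories and costs of $K$. The call is \emph{exact} if $\delta=0$. From a stabilizing gain, PG descent achieves \eqref{eq:call} in a number of steps that depends on the weighted problem and is logarithmic in $1/\delta$~\cite{fazel}.

A \emph{primal-dual method} is any deterministic rule that knows $(Q_i,R_i,c_i)$, chooses each $\lambda$ from the earlier answers, and finally outputs a gain. Its other computations are unrestricted. The method of~\cite{zy} belongs to this class. Let $\mathsf C(N,\nu,\epsilon)$ be the least $k$ such that some method finds an $\epsilon$-solution with at most $k$ exact calls on every instance with $N$ constraints and $n+m\le\nu$ that satisfies Assumption~\ref{ass}.

\section{A primal-dual step for the cost-constrained LQR}
This section first reduces the problem to finding a good convex combination of closed-loop responses. It then introduces the step shared by our methods. Throughout Sections III and IV, Assumption~\ref{ass} holds and
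\[
d=\min\{N+1,n+m\},\quad \eta=\epsilon/4,\quad \cE=d\ln(16/\eta).
\]
If a method is allowed $k$ calls, we require the tolerance
\begin{equation}\label{eq:delta}
\delta\le\big(\eta/(16k)\big)^2 .
\end{equation}

\subsection{Superposition of closed-loop responses}
Let $S_i=\operatorname{diag}(Q_i,R_i)$ and
\[
Z_K=\begin{bmatrix}I\\-K\end{bmatrix}\begin{bmatrix}I&A-BK&(A-BK)^2&\cdots\end{bmatrix},
\]
so that $J_i(K)=\|Z_K\|_{S_i}^2$. The next lemma is the usual covariance argument for state feedback~\cite{boyd}.

\begin{lemma}\label{lem:gain}
Let $Z$ be a convex combination of matrices $Z_K$, and partition $\Sigma=ZZ^\top$ according to $(x,u)$. Then $\bar K=-\Sigma_{ux}\Sigma_{xx}^{-1}$ is stabilizing, and $J_i(\bar K)\le\|Z\|_{S_i}^2$ for all $i$.
\end{lemma}
\begin{proof}
The block columns $(X_t,U_t)$ of $Z$ satisfy $X_0=I$ and $X_{t+1}=AX_t+BU_t$. Hence $\Sigma_{xx}=I+[A\ B]\Sigma[A\ B]^\top$. With $F=[I\ \,{-\bar K^\top}]^\top$, the Schur complement gives $\Sigma\succeq F\Sigma_{xx}F^\top$. Thus $\Sigma_{xx}\succeq I+\bar A\Sigma_{xx}\bar A^\top$ for $\bar A=A-B\bar K$. It follows that $\bar A$ is stable and $\sum_t\bar A^t(\bar A^t)^\top\preceq\Sigma_{xx}$. Therefore $Z_{\bar K}Z_{\bar K}^\top\preceq\Sigma$.
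\end{proof}

We represent $Z_K$ by a matrix $\zeta_K$ with $d$ rows, called the \emph{response} of $K$.
\begin{itemize}
\item If $n+m\le N+1$, let $\zeta_K=Z_K$ and $M_i=S_i/((1+\eta)c_i)$.
\item Otherwise, let row $i$ of $\zeta_K$ list the entries of $S_i^{1/2}Z_K$, for $i=0,\dots,N$, and let $M_i=\mathbf e_i\mathbf e_i^\top/((1+\eta)c_i)$.
\end{itemize}
Abbreviate $\|\cdot\|_{M_i}$ to $|\cdot|_i$ and $\langle\cdot,\cdot\rangle_{M_i}$ to $\langle\cdot,\cdot\rangle_i$. In both cases $\zeta_K$ is linear in $Z_K$, $\sum_iM_i\succ0$, and $|\zeta_K|_i^2=J_i(K)/((1+\eta)c_i)$. Since $(1+\eta)^3\le1+\epsilon$, Lemma~\ref{lem:gain} produces an $\epsilon$-solution from any convex combination $\bar\zeta$ of observed responses with
\begin{equation}\label{eq:goal}
\max_i|\bar\zeta|_i\le1+\eta .
\end{equation}

For a weight vector $w\in\R^{N+1}_+$, the corresponding capital letter denotes $W=\sum_iw_iM_i$. We use the same convention for $v$ and $g$ when they denote weights. A call at $w$ means a call at $\lambda_i=w_i/c_i$. By Assumption~\ref{ass} and \eqref{eq:delta}, its response satisfies
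\begin{equation}\label{eq:feas}
\|\zeta\|_W^2\le\frac{1+\delta}{1+\eta}\|w\|_1\le(1-\eta/2)\|w\|_1 .
\end{equation}
For $W\succ0$, let $s_i(W)=\tr(M_iW^{-1})$. This quantity is nonincreasing in $W$, and
\begin{equation}\label{eq:lev}
M_i\preceq s_i(W)W,\qquad M_iW^{-1}M_i\preceq s_i(W)M_i .
\end{equation}

\subsection{The dual step and its descent property}
An \emph{iterate} is a pair $(w,\zeta)$, where $\zeta$ is the response returned at $w$. Let $w^\star$ minimize $\|v\|_1-\ln\det V$ over $v\ge0$, which is a D-optimal design problem. Its optimality conditions give $s_i(W^\star)\le1$ and $\|w^\star\|_1=d$. We start at $w^0_i=w_i^\star+1/(N+1)$ and never decrease a weight. Hence $s_i(W)\le1$ at every iterate.

Given an iterate $(w,\zeta)$ and a \emph{prediction} $p$, which is any matrix of the same shape as $\zeta$, the \emph{basic step} is
\begin{subequations}\label{eq:step}
\begin{align}
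y&=W\zeta+p,\\
w^+&\in\operatorname*{argmin}_{v\ge w}\ \|v\|_1+\|y\|_{V^{-1}}^2-\ln\det V,\label{eq:dual}\\
\zeta^+&=\text{the response returned at }w^+.
\end{align}
\end{subequations}
The program \eqref{eq:dual} is convex and coercive. It uses only the $M_i$ and the $d\times d$ matrix $yy^\top$. Define
\[
\xi=(W^+)^{-1}y,\quad e=\zeta^+-\xi,\quad \pi=2\langle p,e\rangle+\|e\|_{W^+}^2,
\]
and the potential $\Phi(w,\zeta)=\|w\|_1-\|\zeta\|_W^2-\ln\det W$. The matrix $\xi$ need not obey the dynamics, but it meets all cost bounds with a margin.

\begin{lemma}[\textbf{Descent with an arbitrary prediction}]\label{lem:step}
The basic step satisfies, for all $i$,
\begin{align}
|\xi|_i^2&\le1-s_i(W^+),\label{eq:slack}\\
\Phi(w^+,\zeta^+)&\le\Phi(w,\zeta)-\pi+4\sqrt\delta\,\|w^+\|_1 .\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
We first show that any two iterates with $w\le w^+$ satisfy
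\begin{equation}\label{eq:vi}
2\langle\zeta,\zeta-\zeta^+\rangle_W\le4\sqrt\delta\,\mu,\qquad \mu:=\|w^+\|_1 .
\end{equation}
By \eqref{eq:feas}, both $\|\zeta\|_W^2$ and $\|\zeta^+\|_W^2$ are at most $\mu$. By Lemma~\ref{lem:gain} and \eqref{eq:call}, we have $\|\zeta\|_W^2-\|\zeta+t(\zeta^+-\zeta)\|_W^2\le\delta\mu$ for $t\in(0,1]$. Expanding the square bounds the left side of \eqref{eq:vi} by $\delta\mu/t+4t\mu$. Taking the infimum over $t$ proves \eqref{eq:vi}.

At $w^+$, the $i$-th partial derivative of the objective in \eqref{eq:dual} is $1-|\xi|_i^2-s_i(W^+)$. It is nonnegative, which proves \eqref{eq:slack}. It vanishes when $w_i^+>w_i$, so
\[
\|w^+\|_1-\|w\|_1=\|\xi\|_{W^+-W}^2+\tr\big((W^+)^{-1}(W^+-W)\big).
\]
By concavity, the trace is at most $\ln\det W^+-\ln\det W$. The change in $\Phi$ is therefore at most
\[
\big(\|\xi\|_{W^+}^2-\|\zeta^+\|_{W^+}^2\big)+\big(\|\zeta\|_W^2-\|\xi\|_W^2\big).
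\]
Since $W^+\xi=W\zeta+p$, the first bracket equals $-2\langle\zeta,e\rangle_W-\pi$. The second is at most $2\langle\zeta,\zeta-\xi\rangle_W$. Their sum is at most $-\pi+2\langle\zeta,\zeta-\zeta^+\rangle_W$, and \eqref{eq:vi} gives \eqref{eq:descent}.
\end{proof}

More generally, we say that a transition between iterates has \emph{credit} $\pi$ if $w^+\ge w$ and \eqref{eq:descent} holds. A credit may be negative. The total credit is bounded independently of the plant.

\begin{lemma}\label{lem:budget}
Suppose that at most $k$ transitions with credits $\pi_1,\pi_2,\dots$ lead from the initial iterate to $(w,\zeta)$. Then
\[
\sum_j\pi_j+\frac\eta8\|w\|_1\le\cE .
\]
\end{lemma}
\begin{proof}
Let $\mu=\|w\|_1$. By \eqref{eq:delta}, the error terms in \eqref{eq:descent} sum to at most $\eta\mu/4$. The initial potential is at most $d+1-\ln\det W^0$. By \eqref{eq:feas}, the final one is at least $\eta\mu/2-\ln\det W$. Since $\tr((W^0)^{-1}W)\le\mu$, the AM--GM inequality gives $\ln\det W-\ln\det W^0\le d\ln(\mu/d)$. Thus
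\[
\sum_j\pi_j+\frac{\eta\mu}8\le1+d+d\ln\frac\mu d-\frac{\eta\mu}8\le1+d\ln\frac8\eta .
\]
The right side is at most $\cE$ because $d\ge2$.
\end{proof}

\section{Convergence of the primal-dual methods}
We begin with a rate that holds for any number of constraints. We then improve it when $\ln N$ is smaller than the number of calls.

\subsection{An arbitrary number of constraints}
The \emph{extrapolated method} runs phases $j=1,\dots,J$, where phase $j$ consists of $2^j$ basic steps. The first step of a phase uses $p=0$. Every other step uses
\begin{equation}\label{eq:extra}
y=2W\zeta-W^-\zeta^-,
\end{equation}
where $(w^-,\zeta^-)$ is the preceding iterate. Let $\bar\zeta^j$ be the mean of the responses returned in phase $j$. The output $\bar\zeta$ is the average of the $\bar\zeta^j$ with weights proportional to $8^j$.

\begin{theorem}[\textbf{Rate $d/k^2$}]\label{thm:two}
The extrapolated method makes $2^{J+1}-1$ calls and satisfies
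\begin{equation}\label{eq:rate2}
\max_i|\bar\zeta|_i\le1+8\cE/4^J .
\end{equation}
In particular, it finds an $\epsilon$-solution within $12\sqrt{\cE/\eta}$ calls.
\end{theorem}
\begin{proof}
Within one phase, let $W^l,e^l,p^l,\pi_l$ belong to step $l$, where $W^l$ is the weight matrix after that step. Since $W^le^l=W^l\zeta^l-W^{l-1}\zeta^{l-1}-p^l$, rule \eqref{eq:extra} says that $p^l=\sum_{h<l}W^he^h$. Let $t^l=\sum_{h\ge l}e^h$, summed to the end of the phase. Then
\begin{align*}
\sum_l\pi_l&=\sum_l\big(\|e^l\|_{W^l}^2+2\langle e^l,t^{l+1}\rangle_{W^l}\big)\\
&=\sum_l\big(\|t^l\|_{W^l}^2-\|t^{l+1}\|_{W^l}^2\big)\ge\|t^1\|_{W^1}^2,
\end{align*}
because $W^l\preceq W^{l+1}$. Each phase thus has nonnegative total credit, and Lemma~\ref{lem:budget} gives $\|t^1\|_{W^1}^2\le\cE$ in every phase.

Fix $i$. Let $\sigma_j$ be the value of $s_i(W)$ at the end of phase $j$, and let $\sigma_0=s_i(W^0)\le1$. By \eqref{eq:lev} and \eqref{eq:slack},
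\begin{align*}
|\bar\zeta^j|_i-1&\le-\sigma_j/2+2^{-j}\sqrt{\sigma_{j-1}\cE}\\
&\le-\sigma_j/2+\sigma_{j-1}/16+4^{1-j}\cE .
\end{align*}
After multiplication by $8^j$, the terms in $\sigma$ telescope. Hence
\[
\sum_j8^j\big(|\bar\zeta^j|_i-1\big)\le\tfrac12+4\cE(2^{J+1}-2)\le8\cE2^J .
\]
Dividing by $\sum_j8^j\ge8^J$ proves \eqref{eq:rate2}. The smallest $J$ with $4^J\ge8\cE/\eta$ gives \eqref{eq:goal}, and it satisfies $2^{J+1}\le12\sqrt{\cE/\eta}$.
\end{proof}

The proof does not use the term $1/(N+1)$ in $w^0$. With this term omitted, it applies to any compact family of matrices $M_i$, with $d=n+m$ and finitely supported weights. This covers the output covariance constraints of~\cite{zrs}. Indeed, for $Y\succ0$, the inequality $\sum_t\mathbb E[Cx_tx_t^\top C^\top]\preceq Y$ is the family $Q_a=C^\top aa^\top C$, $R_a=0$, $c_a=a^\top Ya$, indexed by the unit vectors $a$.

\subsection{A cubic rate}
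Define
\[
\Lambda=\ln\big(8(N+1)\cE/\eta\big),\qquad T_*=(\Lambda\cE/\eta)^{1/3}.
\]
We use one method when $T_*^2\le\cE$ and another when $T_*^2>\cE$. The first alternates basic steps with multiplicative weight updates. The second chooses its predictions from a shrinking convex set. They are described and analyzed in Appendices~\ref{app:mult} and~\ref{app:level}.

\begin{lemma}\label{lem:mult}
There is a method that achieves \eqref{eq:goal} with $\mathcal O(T_*+\Lambda/\eta)$ calls.
\end{lemma}

\begin{lemma}\label{lem:level}
If $T_*^2>\cE$, there is a method that achieves \eqref{eq:goal} with $\mathcal O\big(T_*\sqrt{\ln(2+T_*)}\,\ln(1/\eta)\big)$ calls.
\end{lemma}

\begin{theorem}[\textbf{Plant-independent convergence}]\label{thm:upper}
Let $L=\ln(2d/\epsilon)$ and
\begin{equation}\label{eq:kstar}
k^*=\min\left\{\Big(\frac{d\ln(N+1)}\epsilon\Big)^{1/3},\ \Big(\frac d\epsilon\Big)^{1/2}\right\}.
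\end{equation}
There is a primal-dual method that finds an $\epsilon$-solution with $k=\mathcal O(k^*L^3)$ calls of tolerance \eqref{eq:delta}.
\end{theorem}
\begin{proof}
If $T_*\ge\sqrt{\cE/\eta}$, use Theorem~\ref{thm:two}. Otherwise $\ln(2+T_*)=\mathcal O(L)$. In that case, use Lemma~\ref{lem:level} if $T_*^2>\cE$. If $T_*^2\le\cE$, use Lemma~\ref{lem:mult} and note that $\Lambda/\eta=T_*^3/\cE\le T_*$. In all cases the number of calls is $\mathcal O(L^{3/2}\min\{T_*,\sqrt{\cE/\eta}\})$. Finally, $\cE=\mathcal O(dL)$ and $\Lambda=\mathcal O(L\ln(N+1))$.
\end{proof}

In contrast to~\cite[Theorem 2]{zy}, Theorem~\ref{thm:upper} bounds all costs of one stabilizing gain. It involves no smoothness constant, Slater margin or bound on an optimal multiplier.

\subsection{Unknown optimal value}
Suppose that \eqref{prob} is feasible but no target $c_0$ is given. One call with weight on $J_0$ alone gives a number $\underline J\le J^*$ within a factor $1+\delta$ of the unconstrained optimum. Run the method with targets $c_0=(1+\epsilon)^j\underline J$, $j\ge0$, stopping each run at its call limit and checking \eqref{eq:goal}. Every run with $c_0\ge J^*$ succeeds. Doubling and bisection on $j$ find a successful index that either is zero or follows an unsuccessful one. Its gain satisfies $J_0\le(1+\epsilon)^2J^*$ and $J_i\le(1+\epsilon)c_i$ for $i\ge1$. The number of runs is $\mathcal O(\ln(2+\epsilon^{-1}\ln(J^*/\underline J)))$.

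\section{Optimality of the convergence rates}
This section shows that both terms in \eqref{eq:kstar} are necessary. Here $d=\min\{N+1,\nu\}$.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $96(k+1)\le d$. There are $n,m$ with $n+m\le\nu$, a matrix $A$, and data $(Q_i,R_i,c_i)_{i=0}^N$ with the following property. For every primal-dual method making $k$ exact calls, there is a matrix $B$ such that Assumption~\ref{ass} holds and the output $K$ satisfies
\[
\max_{1\le i\le N}\frac{J_i(K)}{c_i}>1+10^{-6}\,\frac{d\,\min\{k+1,\ \ln N/\ln d\}}{(k+1)^3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The method may know everything except $B$, and its output need not be a combination of the gains it has seen. Together, the upper and lower bounds give the main result.

\begin{theorem}[\textbf{Minimax complexity}]\label{thm:main}
There are absolute constants $C_1,C_2>0$ such that, for all $N\ge1$, $\nu\ge2$ and $\epsilon\in(0,1]$,
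\[
C_1L^{-1/3}\min\{k^*,d\}-1\ \le\ \mathsf C(N,\nu,\epsilon)\ \le\ C_2L^3k^*,
\]
where $L=\ln(2d/\epsilon)$ and $k^*$ is given by \eqref{eq:kstar}. If $N<\nu$, the upper bound also holds with $\min\{k^*,d\}$ in place of $k^*$.
\end{theorem}
\begin{proof}
If $k$ calls suffice, then either $96(k+1)>d$ or the violation in Theorem~\ref{thm:lower} is less than $\epsilon$. Solving for $k+1$ gives the lower bound. The upper bound is Theorem~\ref{thm:upper}.

For the last claim we show that the classical centroid method needs $\mathcal O(NL)$ calls. Let $\Delta$ be the probability simplex in $\R^{N+1}$, and let $q^j=(|\zeta^j|_i^2)_i$ for the responses seen so far. Make the next call at the centroid of $\mathcal Z=\{w\in\Delta:w^\top q^j\ge1\ \forall j\}$. By \eqref{eq:feas}, the new inequality excludes the centroid. Gr\"unbaum's inequality~\cite{grunbaum} states that a halfspace containing the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume, so the volume of $\mathcal Z$ decreases geometrically.

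Suppose that no convex combination of the $q^j$ is entrywise at most $1+\eta$. By the minimax theorem, some $\hat w\in\Delta$ has $\hat w^\top q^j\ge1+\eta$ for all $j$. Since $q^j\ge0$, the set $\mathcal Z$ contains $(\hat w+\eta\Delta)/(1+\eta)$, whose relative volume is $(\eta/(1+\eta))^N$. This is impossible after $\mathcal O(N\ln(1/\eta))$ calls. Convexity of $|\cdot|_i^2$ then gives \eqref{eq:goal}.
\end{proof}

We add three remarks. First, the two bounds agree up to powers of $L$ for every $\epsilon$ when $N<\nu$. They agree for every $N$ when $k^*\le d$, and in particular when $\epsilon\ge1/d$. Second, if the dimension is unrestricted, the complexity is $\min\{(N/\epsilon)^{1/3},N\}$ up to logarithms. At fixed accuracy this is the cube root of the general bound in~\cite{gk}. Third, if the number of constraints is unrestricted and $\epsilon\ge1/\nu$, the complexity is $\sqrt{\nu/\epsilon}$ up to logarithms, and the extrapolated method attains it.

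\section{Conclusion}
We have identified the optimal plant-independent rate \eqref{eq:law} for primal-dual methods on the cost-constrained LQR. The upper bounds allow inexact PG solves and return a static stabilizing gain. The lower bound holds for every deterministic dual iteration, even with exact solves.

The results count primal calls. The number of PG steps inside a call still depends on the plant. We have not optimized the work between calls, which in Appendix~\ref{app:level} includes a Gaussian integral. Two questions remain open: whether randomized methods can be faster, and what the complexity is when both $N$ and $k$ greatly exceed $n+m$.

\appendices
\section{Proof of Lemma \ref{lem:mult}}\label{app:mult}
\subsection{The method}
The method runs $2T$ rounds of two calls each. A round starts with a basic step with $p=0$. Denote the resulting iterate by $(w,\zeta)$. Then $\zeta=\xi+e$ with $|\xi|_i\le1$, and the step has credit $\|e\|_W^2$. Put $r_i=|\zeta|_i$ and compute
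\begin{align}
v&\in\operatorname*{argmin}_{v\ge w}\ \sum_i\Big(v_i+\frac{r_i^2w_i^2}{v_i}\Big)-\ln\det V,\label{eq:mult}\\
g&\in\operatorname*{argmin}_{g\ge0}\ \|g\|_1+\|We\|^2_{(W+G)^{-1}}.\label{eq:boost}
\end{align}
The round ends with a call at $w'=v+g$, which gives the iterate $(w',\zeta')$.

After the last round, select the $T+1$ rounds with the smallest $\|e\|_W^2$, and label them $j=0,\dots,T$ in temporal order. The output $\bar\zeta$ is the average of their responses $\zeta$ with weights proportional to $j$.

\subsection{Estimates for one round}
Write $s_i=s_i(W)$ and $s_i'=s_i(W')$. Optimality in \eqref{eq:mult} gives $r_i^2w_i^2/v_i^2\le1-s_i(V)\le1-s_i'$. Since $v_i\ge w_i$, it follows that
\begin{equation}\label{eq:small}
r_i+s_i'/2\le v_i/w_i .
\end{equation}

Let $\hat e=(W+G)^{-1}We$, so that $G\hat e=W(e-\hat e)$. Optimality in \eqref{eq:boost} gives $|\hat e|_i\le1$ and
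\begin{equation}\label{eq:gmass}
\|g\|_1=\|\hat e\|_G^2=\langle\hat e,e-\hat e\rangle_W\le\|e\|_W^2/4 .
\end{equation}
We have $e-\hat e=\Gamma We$, where $\Gamma=W^{-1}-(W+G)^{-1}$. Moreover, $0\preceq\Gamma\preceq W^{-1}-(W')^{-1}$, and hence $\Gamma W\Gamma\preceq\Gamma$. Thus
\[
|e-\hat e|_i^2\le\tr(M_i\Gamma W\Gamma)\,\|e\|_W^2\le(s_i-s_i')\|e\|_W^2 .
\]
Since $\zeta=\xi+\hat e+(e-\hat e)$, we obtain
\begin{equation}\label{eq:large}
r_i\le2+\sqrt{s_i-s_i'}\;\|e\|_W .
\end{equation}

To find the credit of the second call, note that
\[
\|\zeta'\|_{W'}^2\ge\sum_iv_i|\zeta'|_i^2\ge2\langle\zeta,\zeta'\rangle_W-\sum_i\frac{r_i^2w_i^2}{v_i}.
\]
Let $\phi$ denote the objective in \eqref{eq:mult}. Since $\det W'\ge\det V$,
\[
\Phi(w',\zeta')-\Phi(w,\zeta)\le\phi(v)-\phi(w)+\|g\|_1+2\langle\zeta,\zeta-\zeta'\rangle_W .
\]
We have $\phi(v)\le\phi(w)$. By \eqref{eq:vi} and \eqref{eq:gmass}, the second call has credit $-\|e\|_W^2/4$. The whole round therefore has credit $\frac34\|e\|_W^2$.

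\subsection{Summation over the rounds}
By Lemma~\ref{lem:budget}, each selected round has $\|e\|_W^2\le E:=4\cE/(3T)$, and the final weights are at most $8\cE/\eta$. Fix $i$. From now on, let $r_j$, $\sigma_j$ and $\chi_j$ be the values of $r_i$, $s_i'$ and $v_i/w_i$ in selected round $j$. Weights never decrease and start at $1/(N+1)$ or more. Hence $\sigma_j$ is nonincreasing and $\sum_j\ln\chi_j\le\Lambda$.

For $j\ge1$, put $b_j=r_j+\sigma_j/2$ and distinguish two cases.
\begin{itemize}
\item If $b_j\le5+24E/j$, then \eqref{eq:small} and the inequality $b-1\le b\ln b$ give $j(b_j-1)\le(5T+24E)\ln\chi_j$.
\item Otherwise $r_j>4+24E/j$. By \eqref{eq:large}, $r_j^2/4\le(r_j-2)^2\le E(\sigma_{j-1}-\sigma_j)$. Hence $j(b_j-1)\le jr_j\le j^2(\sigma_{j-1}-\sigma_j)/6$.
\end{itemize}
Summation by parts gives
\[
\sum_{j=1}^Tj^2(\sigma_{j-1}-\sigma_j)\le\sum_{j=0}^{T-1}(2j+1)\sigma_j\le1+3\sum_{j=1}^Tj\sigma_j .
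\]
When the two cases are added, the terms $j\sigma_j/2$ cancel, and
\[
\sum_{j=1}^Tj(r_j-1)\le(5T+24E)\Lambda+\tfrac16\le\Big(6T+\frac{32\cE}T\Big)\Lambda .
\]
Thus $|\bar\zeta|_i\le1+12\Lambda/T+64\Lambda\cE/T^3$. The choice $T=\lceil24\Lambda/\eta+6T_*\rceil$ gives \eqref{eq:goal}.

\section{Proof of Lemma \ref{lem:level}}\label{app:level}
\subsection{A slowly moving selection from nested sets}
The next lemma adapts the movement bound for Steiner points in~\cite{bklls}. The quadratic penalty in its proof handles the infinite-dimensional factor.

\begin{lemma}\label{lem:sel}
In a separable Hilbert space, let $\mathcal B$ be the unit ball, and let $\mathcal P$ be the convex hull of $0$ and $N+1$ points of norm at most $R$. For $\rho>0$, put $\omega=2R\sqrt\Lambda$ and $\tau=2\sqrt{\ln(3+4\omega/\rho+2/\rho^2)}$. One can select a point $(z_1,z_2)$ from every nonempty closed convex set $\mathcal Z\subseteq\mathcal P\times\mathcal B$ so that, along any decreasing sequence of such sets, there are at most
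\[
4\tau\omega/\rho+\rho^{-2}
\]
steps in which $z_1$ or $z_2$ moves by $\rho$ or more.
\end{lemma}
\begin{proof}
Let $\gamma$ be a standard Gaussian vector in the span of $\mathcal P$, and let $c=1/(2\tau\rho)$. Define
\[
h_{\mathcal Z}(\gamma)=\max_{(z_1,z_2)\in\mathcal Z}\ \langle\gamma,z_1\rangle-c\|z_2\|^2 .
\]
The maximum is attained by weak compactness. The maximizing $z_2(\gamma)$ is unique, and $z_1(\gamma)=\nabla h_{\mathcal Z}(\gamma)$ almost surely. We select the mean of the maximizer, which lies in $\mathcal Z$. By Gaussian integration by parts, its first component is $\mathbb E[\gamma h_{\mathcal Z}(\gamma)]$.

Let $D=\max_{z\in\mathcal P}|\langle\gamma,z\rangle|$. Since $\mathbb E\exp(D^2/(4R^2))\le\sqrt2(N+1)$, Jensen's inequality gives $\mathbb ED^2\le\omega^2$. Also $-D-c\le h_{\mathcal Z}\le D$. Hence $\mathbb Eh_{\mathcal Z}$ decreases by at most $2\omega+c$ along the sequence.

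Take $\mathcal Z'\subseteq\mathcal Z$, with selected points $z'$ and $z$, and let $f=h_{\mathcal Z}-h_{\mathcal Z'}\in[0,2D+c]$. Strong concavity gives $f\ge c\|z_2(\gamma)-z_2'(\gamma)\|^2$. Thus $\mathbb Ef\ge c\|z_2-z_2'\|^2$. If $z_1\ne z_1'$, let $\gamma_1$ be the component of $\gamma$ in the direction of $z_1-z_1'$. Since $\mathbb E(\gamma_1-\tau)_+^2\le\exp(-\tau^2/2)$ and $c\le1/\rho$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|z_1-z_1'\|=\mathbb E[\gamma_1f]&\le\tau\,\mathbb Ef+(2\omega+c)\exp(-\tau^2/4)\\
&\le\tau\,\mathbb Ef+\rho/2 .
\end{align*}
A move of either component by $\rho$ therefore forces $\mathbb Ef\ge\rho/(2\tau)$. There are at most $2\tau(2\omega+c)/\rho$ such moves, which is the stated bound.
\end{proof}

\subsection{The method}
The method maintains an iterate and an \emph{anchor} $a$. The anchor is a convex combination of observed responses with $\max_i|a|_i\le2$. By \eqref{eq:rate2}, the extrapolated method provides a first anchor with $\mathcal O(\sqrt\cE)=\mathcal O(T_*)$ calls and nonnegative total credit. We continue from its last iterate for $J=\lceil\log_2(4/\eta)\rceil$ phases, with
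\[
\rho^2=T_*/\cE,\qquad\theta=1/(32\rho^2).
\]

Let $W_\circ$ be the weight matrix at the start of a phase, and let $s_i=s_i(W_\circ)$. We use the Hilbert norm $\|\cdot\|_{W_\circ^{-1}}$, its unit ball $\mathcal B$, and
\[
\mathcal P=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{M_ia}{s_i+\eta}:0\le i\le N\Big\}\Big).
\]
By \eqref{eq:lev}, the squared norms of these points are at most $4s_i/(s_i+\eta)^2\le1/\eta$. Lemma~\ref{lem:sel} thus applies with $R=\eta^{-1/2}$. Start with $\mathcal Z=\mathcal P\times\mathcal B$, and repeat the following until $\mathcal Z$ is empty.
\begin{enumerate}
\item Select $(z_1,z_2)\in\mathcal Z$ by Lemma~\ref{lem:sel}, and perform a basic step with $p=\theta(z_1+z_2)$.
\item If $\pi\ge-2\theta$, accept the new iterate and set $\beta=1/8$. Otherwise, keep the old iterate and set $\beta=-7/8$.
\item Intersect $\mathcal Z$ with $\{z':\langle z_1'+z_2',e\rangle\ge\beta\}$, where $\langle\cdot,\cdot\rangle$ is the unweighted trace pairing.
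\end{enumerate}
When $\mathcal Z$ is empty, these finitely many affine inequalities have no common solution in $\mathcal P\times\mathcal B$. By the separation theorem, there are convex coefficients $\alpha_l$ on the steps of the phase such that
\begin{equation}\label{eq:cert}
\sup_{z\in\mathcal P\times\mathcal B}\Big\langle z_1+z_2,\sum_l\alpha_le^l\Big\rangle\le\sum_l\alpha_l\beta_l .
\end{equation}
Let $\tilde\zeta=\tilde\xi+\tilde e$ be the corresponding combination of the responses $\zeta^l=\xi^l+e^l$, including those of rejected steps. The next anchor is $a^+=(a+\tilde\zeta)/2$. The output is the last anchor.

\subsection{Number of calls}
Consider a step after which $\mathcal Z$ is nonempty and both components of the selected point have moved by less than $\rho$. The new selected point satisfies the new inequality, so
\[
\pi\ge2\theta\beta-4\theta\rho\|e\|_{W_\circ}+\|e\|_{W_\circ}^2\ge2\theta\beta-\theta/8 .
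\]
If $\beta=-7/8$, this gives $\pi>-2\theta$, which contradicts rejection. Hence the step is accepted and has credit at least $\theta/8$.

We have $\omega/\rho=2T_*$ and $\rho^{-2}=\cE/T_*<T_*$. By Lemma~\ref{lem:sel}, each phase contains at most $S=\mathcal O(T_*\sqrt{\ln(2+T_*)})$ other steps. Each of these is either rejected or has credit at least $-2\theta$. Lemma~\ref{lem:budget} then bounds the number of steps of the first kind by
\[
8\cE/\theta+16JS=256T_*+16JS .
\]
This count applies to every initial segment of at most $k$ calls. For a sufficiently large $k=\mathcal O(JS)$, the method therefore finishes before reaching its call limit.

\subsection{Accuracy}
Let $\alpha_{\rm r}$ be the total coefficient of the rejected steps. Then \eqref{eq:cert} reads
\[
\max\Big\{0,\max_i\frac{\langle a,\tilde e\rangle_i}{s_i+\eta}\Big\}+\|\tilde e\|_{W_\circ}+\alpha_{\rm r}\le\frac18 .
\]
Thus $\langle a,\tilde e\rangle_i\le(s_i+\eta)/8$, $|\tilde e|_i^2\le s_i/64$ and $\alpha_{\rm r}\le1/8$. Let $s_i^+$ be the value of $s_i(W)$ at the end of the phase. By \eqref{eq:slack}, accepted steps have $|\xi^l|_i^2\le1-s_i^+$, and rejected steps have $|\xi^l|_i^2\le1$. Hence $|\tilde\xi|_i^2\le1-\frac78s_i^+$. Moreover,
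\begin{align*}
|\tilde\zeta|_i^2&=|\tilde\xi|_i^2+2\langle\tilde\zeta,\tilde e\rangle_i-|\tilde e|_i^2\\
&\le|\tilde\xi|_i^2+2\langle a,\tilde e\rangle_i+|\tilde e|_i^2+\tfrac12|\tilde\zeta-a|_i^2 .
\end{align*}
The parallelogram identity now gives
\[
2|a^+|_i^2\le|a|_i^2+1-\tfrac78s_i^++\tfrac{17}{64}s_i+\tfrac\eta4 .
\]
Therefore $X_i=|a|_i^2-1+s_i/3$ satisfies $X_i^+\le X_i/2+\eta/8$. Initially $X_i\le10/3$, so every later anchor again satisfies $|a|_i\le2$. After $J$ phases, $X_i\le5\eta/6+\eta/4\le2\eta$, which implies \eqref{eq:goal}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The notation of this appendix is independent of Sections III and IV. Let $T=k+1$, $H=\lfloor d/6\rfloor$, and
\begin{gather*}
q=\min\Big\{T,\Big\lfloor\frac{\ln N}{\ln(5H)}\Big\rfloor\Big\},\qquad \tau=\frac{\sqrt{Hq}}{144T^2},\\
\kappa=4\tau^2T=\frac{Hq}{5184T^3}.
\end{gather*}
Then $H\ge16T$, $H\ge d/7$ and $5H\le N$. Hence $q\ge1$ and $q\ge\frac12\min\{T,\ln N/\ln d\}$. It suffices to force a relative violation greater than $\kappa/2$.

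\subsection{A hidden affine set}
Vectors $v_1,\dots,v_T\in\R^H$ define an affine set $\mathcal L$ of points $z=(y,r)\in\R^H\times\R^T$ by
\begin{equation}\label{eq:chain}
y=\sum_{j=1}^T(\beta_{j-1}-\beta_j)v_j,\qquad r_j=\tau(\beta_{j-1}+\beta_j),
\end{equation}
where $\beta_0=1$ and $\beta_1,\dots,\beta_T$ are free. Consider $T$ successive queries. Query $j$ asks for the minimizer over $\mathcal L$ of
\begin{equation}\label{eq:query}
y^\top\Omega_jy-2h_j^\top y+\|r\|^2,\qquad\Omega_j\succ0,\quad\tr\Omega_j=H .
\end{equation}
We choose $v_j$ after seeing query $j$. We then answer with the minimizer $z^j=(y^j,r^j)$ subject to $\beta_j=\dots=\beta_T=0$, which depends only on $v_1,\dots,v_j$. Put $g_j=\Omega_jy^j-h_j$.

The vector $v_j$ is chosen together with an index $i_j$. Let $P$ be the orthogonal projector onto the orthogonal complement of
\[
\{h_j\}\cup\{g_l,\ \Omega_jv_l,\ v_l,\ \mathbf e_{i_l}:l<j\},
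\]
and let $\Pi_j$ be the orthogonal projector onto the span of $\{v_l:l<j\}$. The positive semidefinite matrices $I-P$, $P\Omega_jP$ and $\Pi_j$ have traces at most $4T$, $H$ and $T$. The three conditions
\[
P_{ii}\ge\tfrac12,\qquad(P\Omega_jP)_{ii}\le4,\qquad(\Pi_j)_{ii}\le4T/H
\]
therefore fail for fewer than $H/2$, $H/4$ and $H/4$ indices, respectively. Let $i=i_j$ satisfy all three, and set
\[
v_j=\pm\tau P\mathbf e_{i}\big/\sqrt{(P\Omega_jP)_{ii}} .
\]
Then $v_j^\top\Omega_jv_j=\tau^2$, and $\gamma_j:=\mathbf e_{i_j}^\top v_j$ satisfies $|\gamma_j|\ge\tau/4$. Choose the sign so that $\phi_j:=\Pi_j\mathbf e_{i_j}/\gamma_j$ has a nonpositive inner product with $\sum_{l<j}\phi_l$.

\begin{lemma}\label{lem:exact}
Each $z^j$ minimizes \eqref{eq:query} over the final set $\mathcal L$.
\end{lemma}
\begin{proof}
Put $v_{T+1}=0$ and $r_{T+1}=0$. Half the derivative of \eqref{eq:query} with respect to $\beta_l$ at $z^j$ is
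\[
g_j^\top(v_{l+1}-v_l)+\tau(r^j_l+r^j_{l+1}).
\]
For $l<j$, it vanishes by the definition of $z^j$. For $l>j$, it vanishes because $v_l\perp g_j$ and $r_l^j=0$ for all such $l$. For $l=j$, recall that $v_j$ is orthogonal to $h_j$ and to $\Omega_jv_1,\dots,\Omega_jv_{j-1}$. Hence $g_j^\top v_j=\beta_{j-1}\tau^2=\tau r_j^j$, and the derivative vanishes again. The objective is convex, so $z^j$ is its minimizer.
\end{proof}

Let $\|y\|_{(q)}$ be the Euclidean norm of the $q$ entries of $y$ that are largest in absolute value.

\begin{lemma}\label{lem:witness}
Every point of $\mathcal L$ with $\beta_T\le0$ satisfies $\|y\|_{(q)}\ge\tau\sqrt q/(18T)$.
\end{lemma}
\begin{proof}
Let $\psi_j=(I-\Pi_j)\mathbf e_{i_j}/\gamma_j$. The $v_l$ are mutually orthogonal, and $v_l\perp\mathbf e_{i_j}$ for $l>j$. Hence $\psi_j^\top v_l$ equals $1$ if $l=j$ and $0$ otherwise. For $\psi=\sum_j\psi_j$, we obtain $\psi^\top y=1-\beta_T\ge1$.

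The indices $i_j$ are distinct, so $\sum_j\mathbf e_{i_j}/\gamma_j$ has $1$-norm at most $4T/\tau$ and Euclidean norm at most $4\sqrt T/\tau$. By the choice of signs,
\[
\Big\|\sum_j\phi_j\Big\|^2\le\sum_j\|\phi_j\|^2\le\frac{64T^2}{\tau^2H}.
\]
Since $H\ge16T$, it follows that $\|\psi\|_1\le12T/\tau$ and $\|\psi\|\le6\sqrt T/\tau$. The entries of $y$ outside its $q$ largest are at most $\|y\|_{(q)}/\sqrt q$ in absolute value. Using $q\le T$, we conclude that
\[
1\le\psi^\top y\le\Big(\|\psi\|+\frac{\|\psi\|_1}{\sqrt q}\Big)\|y\|_{(q)}\le\frac{18T}{\tau\sqrt q}\|y\|_{(q)} .
\]
\end{proof}

\subsection{The plant and the costs}
Before the method starts, we ask the first query ourselves, with $\Omega_1=I$ and $h_1=0$. Its answer $b=z^1$ is the point of $\mathcal L$ closest to the origin. The vectors $\partial z/\partial\beta_1,\dots,\partial z/\partial\beta_T$ are linearly independent. Let $C$ be obtained from them by Gram--Schmidt orthonormalization in this order, with the sign of the last column left open. Then $\mathcal L=\{b+Cu:u\in\R^T\}$ and $\|b+Cu\|^2=\|b\|^2+\|u\|^2$.

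The state is $x=(s,\sigma,z)\in\R\times\R\times\R^{H+T}$ and the input is $u\in\R^T$, so $n+m\le2H\le\nu$. With $\alpha^2=1+H+T$, the dynamics are
\[
s_{t+1}=0,\qquad\sigma_{t+1}=\alpha s_t,\qquad z_{t+1}=\alpha bs_t+Cu_t .
\]
The matrix $A$ is fixed in advance, and $C$ appears only in $B$.

For each set of $q$ coordinates of $\R^H$, take a $\frac12$-net of the corresponding unit sphere with at most $5^q$ points. The union $\mathcal N$ of these nets has at most $(5H)^q\le N$ elements, and
\begin{equation}\label{eq:net}
\max_{a\in\mathcal N}a^\top y\ge\tfrac12\|y\|_{(q)}\quad\text{for all }y .
\end{equation}
Index the $N$ constraints by $a\in\mathcal N$, with repetitions if necessary. Set $Q_0=I$, $R_0=I$, $R_a=0$, and
\begin{gather*}
x^\top Q_ax=(\sigma+\sqrt H\,a^\top y)^2+\|r\|^2,\\
c_a=\alpha^2(2+\kappa),\qquad c_0=n+\alpha^2(1+2\kappa).
\end{gather*}
For any gain $K$, put $u=-K\mathbf e_1/\alpha$ and $z=(y,r)=b+Cu$. Since $\tr Q_a=\alpha^2$, the costs at times $0$ and $1$ give
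\begin{equation}\label{eq:costs}
\begin{aligned}
J_a(K)&\ge\alpha^2\big(1+(1+\sqrt H\,a^\top y)^2+\|r\|^2\big),\\
J_0(K)&\ge n+\alpha^2\big(1+2\|z\|^2-\|b\|^2\big).
\end{aligned}
\end{equation}
Equality holds for $K=-\alpha u\mathbf e_1^\top$, whose closed loop is nilpotent. The point of $\mathcal L$ with all $\beta_j=1$ has $y=0$ and $\|r\|^2=\kappa$. Its gain meets all the bounds, so Assumption~\ref{ass} holds.

\subsection{Completion of the proof}
Every call has $\lambda_0>0$, because $R_a=0$. By \eqref{eq:costs}, an exact call amounts to a query \eqref{eq:query} with
\[
\Omega=\frac{2\lambda_0I+H\sum_a\lambda_aaa^\top}{2\lambda_0+\sum_a\lambda_a},
\]
which is positive definite and has trace $H$. We treat the $k$ calls as the queries $j=2,\dots,T$. The vector $z^j-b$ lies in the span of the first $j-1$ columns of $C$, and these columns depend only on $v_1,\dots,v_j$. We can therefore return the gain $-\alpha C^\top(z^j-b)\mathbf e_1^\top$ and its closed-loop matrix at the time of the call. By Lemma~\ref{lem:exact}, all answers are exact for the final plant, with either sign of the last column of $C$.

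Let $K$ be the output of the method. The coordinate $\beta_T$ of its point $b+Cu$ is a multiple of the last entry of $u$, and it changes sign with the last column of $C$. Choose that sign so that $\beta_T\le0$. By Lemma~\ref{lem:witness} and \eqref{eq:net}, some $a\in\mathcal N$ satisfies
\[
\sqrt H\,a^\top y\ge\frac{\tau\sqrt{Hq}}{36T}=\kappa .
\]
By \eqref{eq:costs}, $J_a(K)\ge\alpha^2(2+2\kappa+\kappa^2)>(1+\kappa/2)c_a$. This proves Theorem~\ref{thm:lower}.

The plants above are stable but not controllable. For calls with any tolerance $\delta>0$, the bound also holds under the controllability assumption of~\cite{zy}. Replace $B$ by $[B\ \ \varrho I_n]$, which keeps $n+m\le3H\le\nu$, and pad the returned gains with zeros. Choose $\varrho>0$ after the method has stopped. The optimal LQR cost is continuous in $\varrho$, so the finitely many answers satisfy \eqref{eq:call} when $\varrho$ is small. The strict violation, which occurs already at times $0$ and $1$, also persists.

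\end{document}
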